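# Unbiased Strategic Instrumental Variable Regression: Estimating $m$ Causal Coefficients From $\lceil m/2\rceil$ Strategic Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

When people adapt their features to the rule that scores them, a randomized rule acts as an instrument, and two-stage least squares (2SLS) consistently estimates the causal effects of those features. We ask whether the same data admit an *exactly unbiased* estimator, and how many agents it needs. With $m$ features, the answer is $\lceil m/2\rceil$. For any known continuous positive density of rules, including an arbitrarily small Gaussian perturbation of a fixed rule, we construct a bounded estimator of all $m$ coefficients from $\lceil m/2\rceil$ agents. It is unbiased under arbitrary confounding and arbitrary, unknown, full-rank effort conversion matrices. With fewer agents no unbiased estimator exists, even if rules are chosen adaptively. The factor of two comes from the agents' optimization: for general linear responses, the threshold is exactly $m$. Finally, under Gaussian rules, a refinement of our estimator stays unbiased at every larger sample size and attains the asymptotic covariance of 2SLS.

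## 1. Introduction

Universities, lenders and employers score people with statistical models, and those people change their behavior to score well (Hardt et al., 2016). Harris et al. (2022) showed that this behavior carries causal information. A randomly chosen assessment rule moves an applicant's features and is independent of the applicant's background, so it is an instrumental variable (IV). As applicants accumulate, 2SLS converges to the causal relationship between features and outcomes.

Convergence says little when each institution sees few applicants. Suppose many programs, each with its own causal coefficients, run small experiments. Averaging their estimates removes noise but leaves bias. Pooling their data gives more weight to programs whose applicants respond more strongly. Unbiased estimates would solve both problems, but IV regression is known for lacking them. In the classical normal model no unbiased estimator exists (Hirano & Porter, 2015). The known exception requires a single endogenous regressor, a known first-stage sign, and Gaussian errors of known covariance (Andrews & Armstrong, 2017).

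We show that strategic responses permit unbiased estimation in every dimension. The idea is to build **an instrument from the rules and the responses together**, in such a way that its first stage is the identity matrix whoever the agents are. There is then no first stage to estimate or invert.

### 1.1 Our Setting

We use the model of Harris et al. (2022). In round $t=1,\dots,T$, a principal deploys a rule $\theta_t\in\mathbb R^m$ to a new agent. In university admissions, $\theta_t$ weights grades and test scores, and the outcome is college GPA.

**Types and responses.** Agent $t$ has an unobserved type $(b_t,\mathcal E_t,o_t)$, consisting of baseline features, an effort conversion matrix and an outcome offset. Effort $a$ costs $\frac12\|a\|^2$ and yields features $b_t+\mathcal E_ta$. The agent maximizes score minus cost, so the principal observes

$$x_t=b_t+\Omega_t\theta_t,\qquad y_t=x_t^\top\theta^*+o_t,\qquad\text{where }\Omega_t=\mathcal E_t\mathcal E_t^\top .$$

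The target is $\theta^*\in\mathbb R^m$. The components of a type may be arbitrarily dependent. As in Corollary 2.2 of Harris et al., each $\Omega_t$ has full rank.

**Populations.** For $B\ge1$, a type is *$B$-bounded* if $\|b\|\le B$, $|o|\le B$ and $B^{-1}I\preceq\Omega\preceq BI$. A *population* is a distribution over $B$-bounded types, for some $B$. Our estimators do not know $B$.

**Unbiasedness.** A *design* chooses each rule from past observations and internal randomness. An estimator is *unbiased* if it is integrable with mean $\theta^*$ for every $\theta^*$, whenever types are drawn independently from a population. It is *design-unbiased* if the same holds for every fixed sequence of types. The design-unbiased estimators below have first moments bounded uniformly over $B$-bounded types, so they are also unbiased.

### 1.2 Overview of Results

**An unbiased estimator.** In Section 2 we construct a bounded, design-unbiased estimator from $\lceil m/2\rceil$ agents. It requires only that the rules have a known continuous positive density.

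**Accuracy.** In Section 3 we refine the estimator under Gaussian rules. Its covariance approaches the asymptotic covariance of 2SLS after polynomially many rounds, and it remains exactly unbiased.

**Sharpness.** In Section 4 we show that fewer agents never suffice, and that the threshold becomes $m$ if responses need not come from optimization. Unbounded rules and full-rank responses are both necessary.

### 1.3 Related Work

Shavit et al. (2020) and Bechavod et al. (2021) also learn causal parameters from strategic agents. Harris et al. (2022) treat the model above and prove consistency and high-probability error bounds for 2SLS.

The closest work is Andrews & Armstrong (2017). Under the assumptions listed earlier, they give an unbiased estimator that is asymptotically equivalent to 2SLS. With one instrument, every unbiased estimator in their model has infinite variance. We allow any number of regressors, unknown error distributions and heterogeneous first stages, and our estimators have all moments. The two models are not nested. Their negative result and that of Hirano & Porter (2015) concern normal errors and fixed instruments, whereas we average over a randomized instrument.

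Unbiased estimates of functions of means can be obtained from a random, unbounded number of observations (Blanchet & Glynn, 2015). Our sample size is fixed, and its minimum is a version of the *degree* of a functional (Halmos, 1946). Borusyak & Hull (2023) use a known assignment law to center instruments, but still divide by an estimated first stage. Random-coefficient methods identify slopes from rich exogenous variation (Hoderlein et al., 2010; Masten, 2018). For panels with correlated random coefficients, Graham & Powell (2012) study the case of as many observations per unit as coefficients.

Our proofs adapt several older ideas: complex arguments for unbiased estimation (Stefanski, 1989), Carleman's damping factors (see Aizenberg, 1993), randomized telescoping (Rhee & Glynn, 2015), and differential range conditions for integral transforms (John, 1938).

## 2. Unbiased IV Regression through Strategic Responses

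Let $n=\lceil m/2\rceil$. Stack the first $n$ rules and feature vectors as $\Theta,X\in\mathbb R^{mn}$.

**Definition 2.1.** Functions $Z_t(\Theta,X)\in\mathbb R^m$, $t\le n$, form a *calibrated instrument* if, for every fixed sequence of types,

$$\mathbb E[Z_t]=0\ \text{ for all }t,\qquad \mathbb E\Big[\sum_{t=1}^n Z_tx_t^\top\Big]=I .$$

Substituting $y_t=x_t^\top\theta^*+o_t$ shows that $\widehat\theta=\sum_tZ_ty_t$ is then design-unbiased. A function of $\Theta$ alone cannot be calibrated, because its first stage scales with the matrices $\Omega_t$. Dependence on $X$ removes this obstacle.

**Example 2.2.** Let $m=1$, and give one agent a standard Cauchy rule $\theta$. Then

$$\widehat\theta=\frac{\theta+x}{1+x^2}\,y$$

is design-unbiased. Indeed, $x=b+\Omega\theta$ with $\Omega>0$, so both poles of $1/[(\theta+i)(x+i)]$ lie in the lower half-plane. Hence

$$0=\int_{\mathbb R}\frac{d\theta}{\pi(\theta+i)(x+i)}=\mathbb E\,\frac{(\theta x-1)-i(\theta+x)}{1+x^2}.$$

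For $Z=(\theta+x)/(1+x^2)$, the imaginary part gives $\mathbb E[Z]=0$ and the real part gives $\mathbb E[Zx]=1$.

Now let $m$ be arbitrary, and let $\Theta$ have a continuous positive density $p$. We construct the instrument in four steps. Transposes never include complex conjugation.

1. Choose $p_0>0$ and a nondecreasing function $L$ on $[1,\infty)$, with $1\le L(r)\le\sqrt r$ and $L(r)\to\infty$, such that
$$p(\Theta)\ge p_0e^{-2r}\quad\text{whenever }\|\Theta\|\le 2L(r).\tag{1}$$
One can always take $p_0=\min_{\|\Theta\|\le2}p(\Theta)$ and the largest admissible $L(r)$.

2. For $\Xi,V\in\mathbb R^{m\times m}$, let $W=V-i\,\Xi/\|\Xi\|_F$ have columns $w_1,\dots,w_m$, and set $w_{m+1}=0$. Define
$$\alpha_t=w_{2t-1}+iw_{2t},\qquad\beta_t=w_{2t-1}-iw_{2t},$$
and stack these as $\alpha,\beta\in\mathbb C^{mn}$. Let
$$d\mu=(2\pi)^{-m^2}\log|\det\Xi|\;e^{-\|\Xi\|_F-i\langle\Xi,V\rangle}\,d\Xi\,dV .$$

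3. Put $r=1+\|V\|_F$, $L=L(r)$ and $\rho=L/r$. For $\zeta$ uniform on the complex unit circle, define
$$v=\operatorname{Re}(\bar\zeta\alpha),\qquad Q=\beta^\top\Big(\frac{\zeta X}{\rho}-\frac{\zeta^2\bar\alpha}{2L}\Big),\qquad K_t=-\frac{2\zeta}{\rho}\,e^{-Q}\beta_t .$$

4. With $\psi$ the uniform density on the unit ball of $\mathbb R^{mn}$, set
$$Z_t(\Theta,X)=\frac1{p(\Theta)}\operatorname{Re}\int\mathbb E_\zeta\big[\psi(\Theta-\rho v)K_t\big]\,d\mu .\tag{2}$$

By *Gaussian rules* we mean independent draws from $\mathcal N(\theta_0,\sigma^2I)$. For these, we apply the construction to the standardized rules $(\theta_t-\theta_0)/\sigma$, with $L(r)=\sqrt r$ and $p_0=(2\pi)^{-mn/2}$.

**Theorem 2.3.** *The functions (2) form a calibrated instrument, so $\widehat\theta=\sum_{t\le n}Z_ty_t$ is design-unbiased. For $B$-bounded types and every $\Theta$,*

$$\sum_{t\le n}\|Z_t\|(1+\|x_t\|)\le C(p,B)<\infty .$$

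*For Gaussian rules with $\|\theta_0\|,\sigma,\sigma^{-1}\le B$, one can take $\log C(p,B)\le\operatorname{poly}(m,B)$.*

*Proof Sketch.* Multiplying a random matrix by $A$ adds $\log|\det A|$ to its expected log-determinant. We differentiate the Fourier form of this fact to express $I$ through responses to $m$ complex rules. Since $\Omega_t$ is symmetric, two of these rules merge into the single rule $\alpha_t$.

A complex rule cannot be deployed. However, averaging over the ellipse of real rules $\rho\operatorname{Re}(\bar\zeta\alpha)$ reproduces its effect, by the mean value property. The same average removes $b_t$ and $o_t$. The term $\zeta^2\bar\alpha/(2L)$ leaves this average unchanged and makes the integral converge absolutely. Appendix A has the full proof.

The theorem resolves the problem of many small experiments.

**Corollary 2.4.** *Suppose $S$ sites each have $n$ agents with $B$-bounded types, and site $s$ has coefficients $\theta^*_s$ with $\|\theta^*_s\|\le B$. If the sites draw their rules independently from $p$, then*

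$$\mathbb E\Big\|\frac1S\sum_s\widehat\theta_s-\frac1S\sum_s\theta^*_s\Big\|^2\le\frac{B^2C(p,B)^2}{S}.$$

*Proof.* The estimates are independent, unbiased and bounded in norm by $B\,C(p,B)$. ∎

## 3. Matching the Accuracy of 2SLS

The constant in Theorem 2.3 is large. We therefore use that estimator only as a starting point, and improve it by split-sample Newton steps that preserve its mean.

Assume Gaussian rules. Let $\widehat\theta^{(0)}$ be the estimator from the first $n$ agents, and let $k=\lfloor(T-n)^{1/5}\rfloor$. If $k<2$, output $\widehat\theta_T=\widehat\theta^{(0)}$. Otherwise proceed as follows.

1. Divide the other agents into batches $0,\dots,k$ of size $k^3$, and a batch $k+1$ containing the rest.

2. For batch $j$, with size $N_j$ and sample means $\bar x,\bar y$, compute
$$M_j=\frac{\sum_t(\theta_t-\theta_0)(x_t-\bar x)^\top}{\sigma^2(N_j-1)},\qquad\lambda_j=\frac{\sum_t(\theta_t-\theta_0)(y_t-\bar y)}{\sigma^2(N_j-1)} .$$

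3. Set $A=M_0^{-1}$ if $\sigma_{\min}(M_0)\ge1/k$, and $A=0$ otherwise.

4. For $j=1,\dots,k+1$, set $\widehat\theta^{(j)}=\widehat\theta^{(j-1)}+A(\lambda_j-M_j\widehat\theta^{(j-1)})$. Output $\widehat\theta_T=\widehat\theta^{(k+1)}$.

**Theorem 3.1.** *For every $T\ge\lceil m/2\rceil$, the estimator $\widehat\theta_T$ is design-unbiased and has finite moments of all orders. Suppose types are drawn from a $B$-bounded population with $\bar\Omega=\mathbb E[\Omega_t]$, and $\|\theta^*\|,\|\theta_0\|,\sigma,\sigma^{-1}\le B$. Then for $T\ge\operatorname{poly}(m,B)$,*

$$\Big\|\,T\operatorname{Cov}(\widehat\theta_T)-\frac{\operatorname{Var}(o_t)}{\sigma^2}\,\bar\Omega^{-2}\Big\|\le\frac{\operatorname{poly}(m,B)}{T^{1/5}} .$$

The limit is the usual asymptotic covariance of 2SLS, since $\operatorname{Cov}(\theta_t)=\sigma^2I$ and $\operatorname{Cov}(\theta_t,x_t)=\sigma^2\bar\Omega$.

*Proof Sketch.* Each step multiplies the current error by a conditionally independent matrix and adds centered noise, so the mean error stays zero. With overwhelming probability the steps contract in mean square. Polynomially many of them therefore erase the exponential initial variance. See Appendix B.

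## 4. (Im)possibility under Weaker Conditions

The number of agents in Theorem 2.3 cannot be reduced.

**Theorem 4.1.** *If $T<m/2$, no design admits an unbiased estimator. Moreover, there are two distributions over pairs (population, $\theta^*$), all with a common bound $B$, that have different values of $\mathbb E[\theta^*]$ and give the data from $T$ agents the same law under every design.*

*Proof Sketch.* Give all agents the same matrix $\Omega$. The likelihood depends on it only through $\Omega\theta_1,\dots,\Omega\theta_T$. The determinant of the symmetric matrix of derivatives in $\Omega$ annihilates every such function when $2T<m$. It does not annihilate $\Omega^{-1}$. See Appendix C.1.

Corollary 2.4 thus sits at a sharp threshold. With $\lceil m/2\rceil$ agents per site, the average coefficient is estimable at rate $S^{-1/2}$. With one fewer, it is not identified.

To isolate the role of optimization, consider *general linear responses* $x_t=b_t+\Pi_t\theta_t$. Here a population is any boundedly supported law of $(b_t,\Pi_t,o_t)$ with $\Pi_t$ invertible.

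**Theorem 4.2.** *For general linear responses, some design admits an unbiased estimator if and only if $T\ge m$.*

Thus best responding exactly halves the requirement, up to rounding. The estimator for Theorem 4.2 needs no sign restriction. However, it uses specially chosen heavy-tailed rules, and we prove only that it has a first moment (Appendix C.2).

The remaining features of Theorem 2.3 are also unavoidable, as we prove in Appendix C.3.

**Theorem 4.3.** *Fix any $m$ and $T$.*

*(a) If all rules lie in a bounded set, no estimator is unbiased.*

*(b) If populations may contain singular $\Omega_t$, subject only to $\mathbb E[\Omega_t]\succ0$, no design admits an unbiased estimator.*

*(c) Under Gaussian rules, no unbiased estimator has a second moment bounded by a polynomial in $B$ over all $B$-bounded populations and all $\|\theta^*\|\le B$.*

## 5. Conclusion

In strategic IV regression, unbiased estimation of $m$ causal coefficients takes exactly $\lceil m/2\rceil$ agents, and it is compatible with the large-sample accuracy of 2SLS.

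Exactness depends on knowing the distribution of rules, and on responses staying linear at rare extreme rules. The general instrument (2) is a high-dimensional integral, and we make no claim about computing it efficiently. Finding closed forms like Example 2.2 in higher dimensions, and finding the designs of least variance, are natural next questions.

## A. Proof of Theorem 2.3

Fix $B$-bounded types. Let $\mathbf b$ stack the $b_t$, and let $\boldsymbol\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_n)$, so that $X=\mathbf b+\boldsymbol\Omega\Theta$.

We first note that

$$\int\big|\log|\det\Xi|\big|\,e^{-\|\Xi\|_F}\,d\Xi\le e^{\operatorname{poly}(m)}.\tag{3}$$

To see this, write $\log|\det\Xi|=m\log\|\Xi\|_F+\log|\det(\Xi/\|\Xi\|_F)|$ and use polar coordinates. A uniform direction is a normalized standard Gaussian matrix, and the absolute determinant of a standard Gaussian matrix is a product of $m$ independent chi variables.

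### A.1 An integral formula for the identity matrix

**Lemma A.1.** $\displaystyle-\int\sum_{t\le n}\beta_t(\Omega_t\alpha_t)^\top\,e^{-\frac12\beta^\top\boldsymbol\Omega\alpha}\,d\mu=I.$

*Proof.* For positive definite $\Sigma_1,\dots,\Sigma_m$, let $q$ be the density of a matrix with independent columns $\mathcal N(0,\Sigma_j)$. Put $\chi(W)=\exp(-\frac12\sum_jw_j^\top\Sigma_jw_j)$.

For real $H$, the function $V\mapsto\chi(V+iH)$ is the Fourier transform of $q(\Xi)e^{-\langle H,\Xi\rangle}$. Hence, for all $\Xi$ and $H$,

$$q(\Xi)=(2\pi)^{-m^2}e^{\langle H,\Xi\rangle}\int e^{-i\langle\Xi,V\rangle}\chi(V+iH)\,dV .$$

Take $H=-\Xi/\|\Xi\|_F$, multiply by $\log|\det\Xi|$, and integrate. This gives $\int\chi(W)\,d\mu=\mathbb E_q\log|\det\Xi|$. Replacing every $\Sigma_j$ by $A\Sigma_jA^\top$, for invertible $A$, gives

$$\int\exp\Big(-\frac12\sum_jw_j^\top A\Sigma_jA^\top w_j\Big)d\mu=\log|\det A|+\mathbb E_q\log|\det\Xi| .$$

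Since $\|\operatorname{Im}W\|_F=1$, the integrand and its derivatives in $A$ have Gaussian decay in $V$, uniformly in $\Xi$ and in $A$ near $I$. By (3), we may differentiate under the integral at $A=I$:

$$-\int\sum_jw_jw_j^\top\Sigma_j\;\chi(W)\,d\mu=I.\tag{4}$$

Now choose $\Sigma_j=\Omega_{\lceil j/2\rceil}$. Because $\Omega_t$ is symmetric,

$$\beta_t^\top\Omega_t\alpha_t=w_{2t-1}^\top\Omega_tw_{2t-1}+w_{2t}^\top\Omega_tw_{2t},$$

so $\chi(W)=e^{-\frac12\beta^\top\boldsymbol\Omega\alpha}$. Also,

$$\beta_t\alpha_t^\top=w_{2t-1}w_{2t-1}^\top+w_{2t}w_{2t}^\top+i\big(w_{2t-1}w_{2t}^\top-w_{2t}w_{2t-1}^\top\big).$$

Negating column $2t-1$ of both $\Xi$ and $V$ preserves $\mu$ and $\chi$, and negates the last term. That term therefore integrates to zero, and the lemma follows from (4). ∎

### A.2 Bounding the instrument

Let $G=(\sqrt n+1)B$, so $G\ge2B$. Choose $r_0$ with $L(r_0)\ge24BG^2$.

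Suppose $\psi(\Theta-\rho v)\ne0$. Put $\eta=\Theta-\rho v$ and $c=\mathbf b+\boldsymbol\Omega\eta$. Then $\|\eta\|\le1$, $\|c\|\le G$ and $X=c+\rho\boldsymbol\Omega v$.

**Lemma A.2.** *Under this condition, $\operatorname{Re}Q\ge r^{3/2}/8-3Gr_0^2$.*

*Proof.* The definitions give

$$\|\alpha\|,\|\beta\|,\|v\|\le r,\qquad\|\bar\beta-\alpha\|=2,\qquad\operatorname{Re}\beta^\top\alpha=\|V\|_F^2-1=r^2-2r,\qquad\tfrac1r\le\rho\le1.$$

Using $2\zeta v=\alpha+\zeta^2\bar\alpha$, we can write

$$Q=\frac{\beta^\top\alpha}{2L}+(\zeta\beta)^\top\Big(\frac c\rho+\big(\boldsymbol\Omega-L^{-1}I\big)v\Big).$$

The vector in the large parentheses is real. Moreover, $\operatorname{Re}(\zeta\beta)=\operatorname{Re}(\bar\zeta\bar\beta)=v+d$ with $\|d\|\le2$.

Suppose $r\ge r_0$. Then $(2B)^{-1}I\preceq\boldsymbol\Omega-L^{-1}I\preceq BI$, so the real part of the second term is at least

$$\frac{\|v\|^2}{2B}-\|v\|\Big(\frac G\rho+2B\Big)-\frac{2G}\rho\ \ge\ -\frac{2BG^2}{\rho^2}-\frac{2G}{\rho}\ \ge\ -\frac{3BG^2r^2}{L^2}\ \ge\ -\frac{r^2}{8L}.$$

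The first inequality uses $2B\le G/\rho$ and minimizes over $\|v\|$. Since $r\ge L^2\ge4$, the first term of $Q$ has real part at least $r^2/(4L)$. Therefore $\operatorname{Re}Q\ge r^2/(8L)\ge r^{3/2}/8$.

If $r<r_0$, the definition of $Q$ gives $|Q|\le r(Gr+Br+r/2)\le2Gr_0^2$, which also implies the claim. ∎

Under the same condition, $\|\Theta\|\le1+L\le2L$, so (1) applies. Also $1+\|x_t\|\le3Gr$ and $\|K_t\|\le2r^2e^{-\operatorname{Re}Q}$. Hence, for all $\Theta,\zeta,\Xi,V$,

$$\frac{\psi(\Theta-\rho v)}{p(\Theta)}\|K_t\|(1+\|x_t\|)\le\frac{6G\|\psi\|_\infty}{p_0}\,r^3\exp\Big(3Gr_0^2+2r-\frac{r^{3/2}}8\Big).\tag{5}$$

By (3), the right side has a finite integral against $|\mu|$, and this integral does not depend on $\Theta$. This proves the bound $C(p,B)$. It also shows that (2) is defined at every $(\Theta,X)$, since that pair is produced by $\Omega_t=I$ and $b_t=x_t-\theta_t$.

For Gaussian rules, standardizing replaces $(b_t,\Omega_t)$ by $(b_t+\Omega_t\theta_0,\sigma\Omega_t)$, which is $2B^2$-bounded. Since $L(r)=\sqrt r$, we can take $r_0\le\operatorname{poly}(m,B)$. Then (3) and (5) give $\log C(p,B)\le\operatorname{poly}(m,B)$.

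### A.3 Calibration

By (5), Fubini's theorem applies to $\mathbb E[Z_t]$ and $\mathbb E[Z_tx_t^\top]$. The density $p$ cancels. Substituting $\Theta=\eta+\rho v$ gives

$$\mathbb E[Z_t]=\operatorname{Re}\iint\mathbb E_\zeta[K_t]\,\psi(\eta)\,d\eta\,d\mu,\qquad\mathbb E[Z_tx_t^\top]=\operatorname{Re}\iint\mathbb E_\zeta[K_tx_t^\top]\,\psi(\eta)\,d\eta\,d\mu .$$

Fix $\eta,\Xi,V$. On the unit circle,

$$\frac{2\zeta X}{\rho}=\boldsymbol\Omega\alpha+\frac{2\zeta c}{\rho}+\zeta^2\boldsymbol\Omega\bar\alpha .$$

Thus $Q$ extends to a polynomial in $\zeta$, with constant term $\frac12\beta^\top\boldsymbol\Omega\alpha$. Both $K_t$ and $K_tx_t^\top=-\beta_t(2\zeta x_t/\rho)^\top e^{-Q}$ therefore extend to entire functions of $\zeta$. Their means over the circle are their values at zero:

$$\mathbb E_\zeta[K_t]=0,\qquad\mathbb E_\zeta[K_tx_t^\top]=-\beta_t(\Omega_t\alpha_t)^\top e^{-\frac12\beta^\top\boldsymbol\Omega\alpha}.$$

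Neither depends on $\eta$. Hence $\mathbb E[Z_t]=0$, and Lemma A.1 gives $\sum_t\mathbb E[Z_tx_t^\top]=I$. ∎

## B. Proof of Theorem 3.1

The case $k<2$ follows from Theorem 2.3. Assume $k\ge2$, so every batch has at least $k^3$ agents.

### B.1 Unbiasedness

We have $\lambda_j=M_j\theta^*+\varepsilon_j$, where

$$\varepsilon_j=\frac{\sum_t(\theta_t-\theta_0)(o_t-\bar o)}{\sigma^2(N_j-1)} .$$

The errors $\Delta_j=\widehat\theta^{(j)}-\theta^*$ therefore satisfy

$$\Delta_j=(I-AM_j)\Delta_{j-1}+A\varepsilon_j .\tag{6}$$

All moments are bounded uniformly over $B$-bounded types, because $\Delta_0$ is bounded, $\|A\|\le k$, and $M_j,\varepsilon_j$ are polynomials in Gaussian variables.

Fix the types and condition on batch $0$. Then $\Delta_{j-1}$ is independent of $(M_j,\varepsilon_j)$, and $\varepsilon_j$ has mean zero. Since $\Delta_0$ has mean zero, induction shows that every $\Delta_j$ does.

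### B.2 Covariance

Let $P$ denote polynomials in $(m,B)$ that may change from line to line, and assume $k\ge P$. Write $\mathbb E_0$ for expectation given batch $0$.

The entries of $M_j$ are scaled sample covariances of sub-Gaussian variables with parameter at most $P$, and $\mathbb E[M_j]=\bar\Omega$. A variance calculation and Bernstein's inequality give

$$\mathbb E\|M_j-\bar\Omega\|^2\le\frac P{k^3},\qquad\Pr(\mathcal G^c)\le Pe^{-k^3/P},\qquad\text{where }\mathcal G=\Big\{\|M_0-\bar\Omega\|\le\frac1{8B}\Big\}.$$

Conditioning on types gives $\mathbb E[\varepsilon_j\varepsilon_j^\top]=\operatorname{Var}(o_t)\,I/(\sigma^2(N_j-1))$. Given batch $0$, the error $\Delta_{j-1}$ is centered and independent of batch $j$. The cross terms from (6) therefore vanish:

$$\mathbb E_0[\Delta_j\Delta_j^\top]=\mathbb E_0\big[(I-AM_j)\Delta_{j-1}\Delta_{j-1}^\top(I-AM_j)^\top\big]+\frac{\operatorname{Var}(o_t)}{\sigma^2(N_j-1)}AA^\top.\tag{7}$$

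Let $s_j=\mathbb E_0\|\Delta_j\|^2$ and $\gamma=\max_{j\ge1}\mathbb E_0\|I-AM_j\|^2$. Then $s_j\le\gamma s_{j-1}+P\|A\|^2/k^3$, and Theorem 2.3 gives $s_0\le e^P$.

**Outside $\mathcal G$.** We always have $\gamma\le Pk^2$, so $s_{k+1}\le e^P(Pk^2)^{k+1}$. Multiplying by $\Pr(\mathcal G^c)$ shows that this event contributes at most $k^{-6}$ to the covariance.

**On $\mathcal G$.** Here $A=M_0^{-1}$ and $\|A\|\le2B$. Since $I-AM_j=A(M_0-M_j)$,

$$\gamma\le8B^2\big(\|M_0-\bar\Omega\|^2+P/k^3\big)\le\tfrac12 .$$

Thus $s_k\le2^{-k}e^P+P/k^3\le P/k^3$. For $j=k+1$, the first term of (7) contributes at most $\mathbb E[\gamma s_k\mathbf 1_{\mathcal G}]\le P/k^6$. For the second term, the inequality $\|A-\bar\Omega^{-1}\|\le2B^2\|M_0-\bar\Omega\|$ gives

$$\big\|\mathbb E[AA^\top\mathbf 1_{\mathcal G}]-\bar\Omega^{-2}\big\|\le Pk^{-3/2}.$$

**Combining the bounds.** We have $T\le Pk^5$ and $|T/(N_{k+1}-1)-1|\le P/k$. After multiplication by $T$, the total error is at most $P/k\le PT^{-1/5}$. ∎

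## C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

We use the Cayley identities (Caracciolo et al., 2013, Theorems 2.1 and 2.2). The symmetric one is due to Gårding.

**Fact C.1.** *For a symmetric $m\times m$ matrix $\Omega$, let $\partial_{ij}=\frac{1+\delta_{ij}}2\,\partial/\partial\Omega_{ij}$ and $D=\det(\partial_{ij})$. Then*

$$D(\det\Omega)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{m-1}2\big)(\det\Omega)^{s-1}.$$

*For an unrestricted matrix $\Pi$ and $D=\det(\partial/\partial\Pi_{ij})$, the same identity holds with the factor $s(s+1)\cdots(s+m-1)$.*

Fix a smooth density $f$ supported in the unit ball of $\mathbb R^{m+1}$. For $\Omega\succ0$, define an instance $\mathcal P_\Omega$ by

$$\Omega_t=\Omega,\qquad\theta^*=\Omega^{-1}e_1,\qquad(b_t,\ o_t+b_t^\top\theta^*)\sim f .$$

Let $\nu$ be the $\sigma$-finite measure formed from the law of the principal's internal randomness, the design's choices, and Lebesgue measure for each $(x_t,y_t)$. It does not depend on $\Omega$. The data have $\nu$-density

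$$\ell_\Omega=\prod_{t\le T}f(x_t-\Omega\theta_t,\ y_t-e_1^\top\theta_t).$$

**The likelihood is annihilated.** For fixed data, $\ell_\Omega$ is a smooth function of the vectors $u_t=\Omega\theta_t$. By the chain rule, the matrix $(\partial_{ij})$ acts on it as

$$\tfrac12\sum_t\big(\theta_t\nabla_{u_t}^\top+\nabla_{u_t}\theta_t^\top\big).$$

The entries of this matrix commute, and its symbol has rank at most $2T<m$. Hence $D\ell_\Omega=0$.

**The target is not.** Let $g(\Omega)=e_1^\top\theta^*=\partial_{11}\log\det\Omega$, which is positive. Differentiating Fact C.1 at $s=0$ gives $D\log\det\Omega=c_m/\det\Omega$ with $c_m>0$. Therefore $Dg=-c_m\,g/\det\Omega<0$.

**Two indistinguishable mixtures.** Let $U$ be any open ball whose closure lies in the positive definite cone. Take a nonzero $\varphi\ge0$ in $C_c^\infty(U)$. Integration by parts gives

$$\int D\varphi\,d\Omega=0,\qquad\int\ell_\Omega\,D\varphi\,d\Omega=0,\qquad\int g\,D\varphi\,d\Omega\ne0 .$$

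Normalize the positive and negative parts of $D\varphi$ to probability densities $\pi_+$ and $\pi_-$. Their normalizing constants agree. The two mixtures of $\mathcal P_\Omega$ give the same law of the data and different means of $g$. This proves the second claim.

**No unbiased estimator.** Suppose $\widehat\theta$ is unbiased. The function $\Omega\mapsto\mathbb E_\Omega\|\widehat\theta\|$ is finite, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem it is bounded on some ball $U$. For this ball, Fubini's theorem shows that $\int g\,d\pi_+$ and $\int g\,d\pi_-$ both equal the mean of $e_1^\top\widehat\theta$ under the common mixture. This is a contradiction. ∎

### C.2 Proof of Theorem 4.2

**Necessity.** Repeat Appendix C.1 with an unrestricted matrix $\Pi$ near $I$ and $\theta^*=\Pi^{-\top}e_1$. The matrix of derivatives now acts as $\sum_t\nabla_{u_t}\theta_t^\top$, whose symbol has rank at most $T$. Thus $D\ell_\Pi=0$ when $T<m$. The second part of Fact C.1 gives $Dg=-(m-1)!\,g/\det\Pi<0$. The rest of the argument is unchanged.

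**Sufficiency.** Use $m$ agents. Draw independent uniform unit vectors $v_t$, and deploy $\theta_t=sv_t$ for a common scalar $s$ specified below.

Condition on the types and the $v_t$. The matrix $\Gamma$ with rows $(\Pi_tv_t)^\top$ is almost surely invertible. The array of all observed features and outcomes is $z(s)=z_0+sz_1$, where $z_1=(\Gamma,\Gamma\theta^*)$.

We first estimate polynomials in $z_1$. Let $h$ be a real polynomial map, let $s$ be Cauchy with scale $\tau\ge1$, and set

$$\phi(s)=h\Big(\frac{z(s)}{s+i}\Big),\qquad Y=\operatorname{Re}\big[(1+is/\tau)\,\phi(s)\big].$$

The difference $\phi(s)-h(z_1)$ is a polynomial in $1/(s+i)$ with no constant term. Its norm is at most $C/|s+i|$, where $C$ is uniform over bounded $z_0,z_1$. Multiplying $1+is/\tau$ by the Cauchy density gives $i/[\pi(s+i\tau)]$. Closing the contour in the upper half-plane therefore gives $\mathbb E[Y]=h(z_1)$. In addition,

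$$\mathbb E\|Y-h(z_1)\|\le\frac C\pi\int\frac{ds}{|s+i\tau|\,|s+i|}\longrightarrow0\qquad(\tau\to\infty).\tag{8}$$

Next, let $R_0=0$ and $R_j(\Gamma,y)=(\Gamma^\top\Gamma+I/j)^{-1}\Gamma^\top y$. In an orthonormal eigenbasis of $\Gamma^\top\Gamma$, each coordinate of $R_j(z_1)$ converges monotonically to that of $\theta^*$. Hence

$$\sum_{j\ge1}\|R_j(z_1)-R_{j-1}(z_1)\|\le\sqrt m\,\|\theta^*\| .$$

Let $h_0=0$, and choose a polynomial map $h_j$ within $2^{-j}$ of $R_j$ on the ball of radius $j$. Let $Y_j$ be the estimator above for $h=h_j-h_{j-1}$. Choose its scale $\tau_j$ so that the bound in (8) is at most $2^{-j}$ whenever $\|z_0\|,\|z_1\|\le j$.

For a given population and $\theta^*$, the norms of $z_0,z_1$ are at most some $j_0$. For $j>j_0+1$,

$$\mathbb E\|Y_j\|\le\|R_j(z_1)-R_{j-1}(z_1)\|+4\cdot2^{-j},$$

and the finitely many earlier terms are uniformly bounded. Thus $\sum_j\mathbb E\|Y_j\|$ is bounded uniformly over the types and directions, and $\sum_j\mathbb E[Y_j]=\lim_jh_j(z_1)=\theta^*$.

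The principal draws $J\ge1$ with $\Pr(J=j)=2^{-j}$, draws $s$ at scale $\tau_J$, and outputs $2^JY_J$. This estimator is integrable with mean $\theta^*$. ∎

### C.3 Proof of Theorem 4.3

**Parts (a) and (c).** For $0<\delta\le1$, consider the instance $\mathcal P_{\delta I}$ of Appendix C.1. Its population is $(2/\delta)$-bounded, and $\|\theta^*\|=1/\delta$. For $R\ge1$, let $\mathcal P'_R$ have $\Omega_t=I$, $\theta^*=0$, and $(b_t,o_t)$ uniform on the ball of radius $3R$.

If $\|\theta\|\le R$ and $f(x-\delta\theta,y-e_1^\top\theta)>0$, then $\|(x-\theta,y)\|\le1+\sqrt2R\le3R$. So on the event $F=\{\max_t\|\theta_t\|\le R\}$, the density of $\mathcal P_{\delta I}$ is at most $CR^{(m+1)T}$ times that of $\mathcal P'_R$. The constant $C$ does not depend on $\delta$ or $R$. An unbiased estimator must therefore satisfy

$$\frac1\delta\le CR^{(m+1)T}\,\mathbb E_{\mathcal P'_R}\|\widehat\theta\|+\mathbb E_{\mathcal P_{\delta I}}\big[\|\widehat\theta\|\mathbf 1_{F^c}\big].\tag{9}$$

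For (a), choose $R$ so that $F$ always holds. Letting $\delta\to0$ contradicts (9).

For (c), suppose the second moment is $O(B^{2a})$ for some $a>0$, and take $1/\delta=R^{(m+1)T+a+1}$. The first term on the right of (9) is $O(R^{(m+1)T+a})$. The second tends to zero as $R\to\infty$, by Cauchy–Schwarz and the Gaussian tail bound for $\Pr(F^c)$. This again contradicts (9).

**Part (b).** Let $b_t=o_t=0$, and let $\Omega_t$ equal $I$ with probability $\delta\in(0,1)$ and $0$ otherwise. Let $\mu_S$ be the mean of an unbiased estimator given that exactly the agents in $S$ have $\Omega_t=I$. Each $\mu_S$ is finite and does not depend on $\delta$, and

$$\theta^*=\sum_{S\subseteq\{1,\dots,T\}}\delta^{|S|}(1-\delta)^{T-|S|}\mu_S .$$

Letting $\delta\to0$ gives $\mu_\emptyset=\theta^*$. But when $S=\emptyset$, all features and outcomes are zero, so $\mu_\emptyset$ cannot depend on $\theta^*$. ∎
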